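# A NEARLY CUBIC LOWER BOUND FOR LOCATING THE CENTER OF GRAVITY WITH A BOUNDARY ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized cutting plane method of Dabbene, Shcherbakov, and Polyak is motivated by the view that the center of gravity of a convex body is harder to find than the minimum of a linear function over it. We prove this in the oracle model, for randomized algorithms and approximate answers. Suppose that an algorithm receives $N$ uniform points of a convex body in $\mathbb R^n$ and makes $q$ adaptive calls to an exact boundary oracle. Suppose also that, with probability at least $2/3$, it locates the center of gravity within $\varepsilon$ standard deviations in every direction. For large $n$ and $e^{-c_0n}\le\varepsilon\le1$, where $c_0>0$ is a universal constant, we show that $N+q\ln^2(n/\varepsilon)/n^2=\Omega(n/\varepsilon^2)$ in the worst case. This holds even for a class of well-rounded bodies. Without uniform points, nearly $n^3/\varepsilon^2$ calls are therefore necessary, whereas nearly $n^2$ are known to suffice for optimization. On the same class, averaging a hit-and-run trajectory attains the bound up to logarithmic factors. Nearly cubic lower bounds follow for finding a point with Grünbaum's property and for isotropization, when the latter includes centering.

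**Key words.** center of gravity, randomized algorithms, boundary oracle, hit-and-run, oracle complexity

**AMS subject classifications.** 90C25, 90C60, 68Q17, 52A20

## 1. Introduction.

The center of gravity has a long history in the solution of the problem

$$\min c^\top x\quad\text{subject to}\quad x\in\mathcal X, \tag{1.1}$$

where $\mathcal X\subset\mathbb R^n$ is a convex body. By Grünbaum's theorem [9], every cut through this point removes a fixed fraction of the volume, which is the basis of the methods of Levin [13] and Newman [15]. Bertsimas and Vempala [3] obtained a polynomial-time scheme by replacing the center with an average of random points. The randomized cutting plane (RCP) method of Dabbene, Shcherbakov, and Polyak [7] dispenses with the center. It cuts through the best of a few uniform points, which are produced in practice by hit-and-run with a *boundary oracle* (BO). The reason given in [7] for avoiding the center is that finding it is harder than (1.1) itself.

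The available evidence for this statement is due to Rademacher [16]: exact computation of the center is #P-hard, and deterministic oracle algorithms cannot approximate it with polynomially many calls. Once randomization and approximation are both allowed, the two tasks are polynomial, and one has to compare exponents. Up to logarithms, (1.1) takes $n^2$ membership calls; the upper bound is due to Lee, Sidford, and Vempala [12] and the lower bound to Vempala [19]. For the center, the usual procedure averages about $n$ random points, at about $n^2$ calls each. This could be wasteful, since a BO returns exact boundary points. For instance, $O(n^2)$ such points determine an ellipsoid, and hence its center.

We show that averaging cannot be substantially improved. Let $\mathsf{cg}(\mathcal X)$ and $\Sigma(\mathcal X)$ be the mean and the covariance matrix of the uniform distribution on $\mathcal X$. We call $\hat x$ an *$\varepsilon$-center* of $\mathcal X$ if

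$$\|\hat x-\mathsf{cg}(\mathcal X)\|_{\mathcal X}\le\varepsilon,\qquad \|z\|_{\mathcal X}^2\doteq z^\top\Sigma(\mathcal X)^{-1}z .$$

To separate the cost of centering from that of rounding, we work with the class

$$\mathcal C_n\doteq\{\mathcal X:\ \mathcal B_1\subseteq\mathcal X\subseteq\mathcal B_{\sqrt n},\ \ \Sigma(\mathcal X)\preceq4I\},$$

where $\mathcal B_r$ is the ball of radius $r$ about the origin. Let $n$ be large and $e^{-c_0n}\le\varepsilon\le1$. Our main result, Theorem 5.1, states that an algorithm which finds an $\varepsilon$-center of every $\mathcal X\in\mathcal C_n$ with probability at least $2/3$, from $N$ uniform points of $\mathcal X$ and $q$ BO calls, must have

$$N+\frac{\ln^2(n/\varepsilon)}{n^2}\,q\ \ge\ c_1\frac n{\varepsilon^2}. \tag{1.2}$$

Here $c_0,c_1>0$ are universal constants. For $N=0$ and fixed $\varepsilon$, this gives $q=\Omega(n^3/\ln^2n)$.

The closest earlier results are the nearly quadratic lower bounds for volume computation, by Rademacher and Vempala [17], and for optimization and sampling, by Vempala [19]. The bound (1.2) differs from them in three respects:

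(i) It is nearly cubic. The hard bodies in [17, 19] are parallelepipeds, which have only $O(n^2)$ parameters. Ours have far more constraints than the algorithm can inspect.

(ii) It allows exact real answers, so it cannot be obtained just by counting the leaves of a decision tree.

(iii) It remains valid when uniform points are supplied along with the oracle.

Several ideas in the proof are borrowed. Cutting a ball by a Poisson process of constraints, and analyzing the result through weak correlations, comes from Eldan [8]. Revealing the index of a violated constraint, so that the constraints remain conditionally independent, comes from [17, 19]. Our information estimate is modeled on lower bounds for Gaussian mean estimation with limited communication [20], especially the Fisher information argument of Barnes, Han, and Özgür [2]. Drawing the feasible points before the constraints is the planting device used in random constraint satisfaction [1].

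Section 2 specifies the oracles and derives the upper bound from known results. In section 3 we construct a random body whose center of gravity reveals the common mean of its constraint vectors. Section 4 shows that a BO call says little about this mean. The lower bound is proved in section 5, and section 6 gives its consequences for cutting plane schemes.

## 2. Oracles and the averaging algorithm.

An algorithm has two sources of information about $\mathcal X$.

*Assumption 1* (uniform points). The algorithm receives $N\ge0$ independent points $x^{(1)},\dots,x^{(N)}$, uniformly distributed in $\mathcal X$.

*Assumption 2* (boundary oracle). The algorithm makes at most $q$ calls $\mathsf{BO}(y,v)$, with $y,v\in\mathbb R^n$ and $v\ne0$. If $y\notin\mathcal X$, the oracle reports this fact. Otherwise it returns the exact endpoints of the chord $\mathcal X\cap(y+\mathbb Rv)$.

In particular, a BO call answers a membership query. We also consider an *extended* BO, which in addition returns a supporting hyperplane at each endpoint, or a separating hyperplane if $y\notin\mathcal X$. An algorithm using it must succeed for every valid choice of these hyperplanes. The calls and the output may be arbitrary measurable functions of the points, the earlier answers, and a random seed. Arithmetic is not counted.

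With uniform points, the natural estimate is their mean. With a BO, it is the following one.

**ALGORITHM 1 (averaged hit-and-run).**

Input: $y_0\in\mathcal X$, $T$. Output: $\hat x$.

1. For $k=1,\dots,T$, draw a uniform direction $v$, call $\mathsf{BO}(y_{k-1},v)$, and draw $y_k$ uniformly from the chord.
2. $\hat x\Leftarrow(y_1+\dots+y_T)/T$.

Its analysis rests on two known results.

**PROPOSITION 2.1** (Kook and Vempala; Bizeul, Klartag, and Lehec). *If $\mathcal X$ contains a unit ball, then the spectral gap of hit-and-run in $\mathcal X$ is at least $1/(Cn^2\|\Sigma(\mathcal X)\|)$, where $C$ is universal.*

Indeed, [11, Theorem 1.1] gives this bound with the Poincaré constant of $\mathcal X$ in place of $\|\Sigma(\mathcal X)\|$. By [4, Theorem 1.1], that constant is $O(\|\Sigma(\mathcal X)\|)$.

**PROPOSITION 2.2** (Cousins and Vempala [6]). *If $\mathcal B_1\subseteq\mathcal X\subseteq\mathcal B_{\sqrt n}$, then a point within any fixed positive total variation distance of uniform can be generated with $n^3\ln^{O(1)}n$ membership calls.*

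**LEMMA 2.3** (cost of averaging). *For $\mathcal X\in\mathcal C_n$, an $\varepsilon$-center can be found with probability at least $2/3$ from $\lceil3n/\varepsilon^2\rceil$ uniform points alone, or from $O(n^3/\varepsilon^2)+n^3\ln^{O(1)}n$ BO calls alone.*

*Proof.* The mean of $N$ uniform points satisfies $\mathbb E\|\hat x-\mathsf{cg}(\mathcal X)\|_{\mathcal X}^2=n/N$, and Markov's inequality gives the first claim.

The hit-and-run operator is an average of orthogonal projections. Its spectrum on centered functions therefore lies in $[0,1-\gamma]$, where $\gamma=\Omega(n^{-2})$ by Proposition 2.1. If $y_0$ is uniform, summing the autocovariances of the $n$ coordinates of $\Sigma(\mathcal X)^{-1/2}y_k$ gives

$$\mathbb E\|\hat x-\mathsf{cg}(\mathcal X)\|_{\mathcal X}^2\le\frac{2n}{\gamma T}.$$

For $T\ge8n/(\gamma\varepsilon^2)$, the failure probability is at most $1/4$. Taking $y_0$ from Proposition 2.2, with distance $1/12$, raises it to at most $1/3$. ∎

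Propositions 2.1 and 2.2 are not used in the lower bound.

## 3. Statistical properties of a randomly cut ball.

Let $\phi$ be the standard normal density, and let $\Psi(z)\doteq\int_z^\infty\phi$. From now on, assume that

$$n\ge n_0,\qquad e^{-c_0n}\le\varepsilon\le c_0\frac{\sqrt n}{\ln n}, \tag{3.1}$$

and set

$$\ell\doteq\ln\frac n{\min\{\varepsilon,1\}},\qquad b\doteq\sqrt{80\,\ell},\qquad M\doteq\frac n{4b\,\phi(b)},\qquad\sigma\doteq\frac{100\,b\,\varepsilon}n .$$

If $c_0$ is small enough and $n_0$ is large enough, then

$$100\le b^2\le\frac n{1000},\qquad M\le ne^{b^2/2},\qquad2\sigma\sqrt n\le\frac1{10b}. \tag{3.2}$$

For $\varepsilon\le1$, the last inequality follows from $\varepsilon\ell\le1+\ln n$. We enlarge $n_0$ when necessary. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in the other parameters.

Given $\mu\in\mathbb R^n$, let $A=(a_1,\dots,a_J)$ be a list of independent $\mathcal N(\mu,I)$ vectors, called *rows*, whose length $J$ is Poisson with mean $M$. The rows form a Poisson process with intensity $\Lambda\doteq M\,\mathcal N(\mu,I)$. Define the convex bodies

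$$\mathcal K\doteq\{x\in\mathcal B_1:\ a_i^\top x\le b,\ i=1,\dots,J\},\qquad\mathcal X\doteq\sqrt n\,\mathcal K .$$

The rows that cut off a point $x\in\mathcal B_1$ are those in $H_x\doteq\{a:a^\top x>b\}$. Hence, for $x\ne0$,

$$f(x)\doteq\mathbb P\{x\in\mathcal K\}=e^{-\Lambda(H_x)},\qquad\Lambda(H_x)=M\,\Psi\!\left(\frac{b-\mu^\top x}{\|x\|}\right). \tag{3.3}$$

Let $\nu$ be the uniform probability measure on $\mathcal B_1$. Put $Z\doteq\nu(\mathcal K)$ and $\bar Z\doteq\mathbb EZ=\int f\,d\nu$.

In the rest of this section, $\mu$ is fixed and

$$0<m\doteq\|\mu\|\le\frac1{10b},\qquad\theta\doteq-\mu/m. \tag{3.4}$$

Since $\phi(b-m)\le e^{bm}\phi(b)$ and $\Psi(z)\le\phi(z)/z$ for $z>0$, we have

$$Mb\,\phi(b-m)\le\frac n3,\qquad\Lambda(H_x)\le\frac n{b^2},\qquad\bar Z\ge e^{-n/64}. \tag{3.5}$$

### 3.1. The averaged body.

We first show that a small bias in the rows displaces the averaged mass without spreading it out.

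**LEMMA 3.1.** *Under* (3.4), *the distribution with density $f/\bar Z$ with respect to $\nu$ has mean $h\theta$, where $h\ge m/(8b)$. Its covariance matrix is at most $(3/n)I$.*

*Proof.* The distribution is invariant under the orthogonal maps that fix $\theta$. So its mean is a multiple of $\theta$, and $\theta$ is an eigenvector of its covariance matrix. The other eigenvalues are equal, and hence at most $1/(n-1)$. It remains to estimate the mean and the variance of $\theta^\top x$.

Put $s=1/\|x\|\ge1$ and $t=\theta^\top x/\|x\|$, so that $\theta^\top x=t/s$. The density of $(s,t)$ is proportional to

$$s^{-n-1}(1-t^2)^{(n-3)/2}\exp\{-M\Psi(bs+mt)\}. \tag{3.6}$$

As a first step, we bound $s$. The function $s\phi(bs-m)$ decreases for $s\ge1$. By (3.5), the derivative in $s$ of the exponent in (3.6) satisfies

$$Mb\,\phi(bs+mt)\le Mb\,\phi(bs-m)\le\frac n{3s}.$$

The ratio of (3.6) to $s^{-n/2-1}$ is therefore decreasing in $s$. Thus $s$ is stochastically dominated by the corresponding Pareto variable, and

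$$\mathbb P\{s>\lambda\}\le\lambda^{-n/2}\quad(\lambda\ge1),\qquad\mathbb E(s-1)^2\le\frac2{(n/2-1)(n/2-2)}\le\frac9{n^2}. \tag{3.7}$$

As a second step, we condition on $s$. Since $\Psi$ is convex on $(0,\infty)$, the negative logarithm of (3.6) has second derivative in $t$ at least $n-3$. The Brascamp–Lieb inequality [5] bounds the variance by the reciprocal of this number:

$$\operatorname{Var}(t\mid s)\le\frac1{n-3}. \tag{3.8}$$

Integrating the derivative of $(1-t^2)^{(n-1)/2}\exp\{-M\Psi(bs+mt)\}$ over $[-1,1]$ gives

$$(n-1)\,\mathbb E[t\mid s]=Mm\,\mathbb E\big[(1-t^2)\phi(bs+mt)\mid s\big]. \tag{3.9}$$

In particular, $0\le\mathbb E[t\mid s]\le m/b\le10^{-3}$. Together with (3.2), (3.7), and (3.8), this shows that the event

$$|t|\le\tfrac12,\qquad s\le1+\frac1{10b^2}$$

has probability at least $0.99$. On this event, $1/s\ge0.99$ and $0<bs+mt\le b+1/(5b)$, so that $\phi(bs+mt)\ge0.8\,\phi(b)$. Hence (3.9) yields

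$$h=\mathbb E[t/s]\ge\frac{Mm\,\phi(b)}{n}\cdot0.99^2\cdot0.75\cdot0.8\ge\frac m{8b}.$$

Finally, differentiation of the conditional density gives

$$\frac d{ds}\mathbb E[t\mid s]=\operatorname{Cov}\big(t,\ Mb\,\phi(bs+mt)\mid s\big).$$

As a function of $t$, the second argument has Lipschitz constant at most $Mbm(b-m)\phi(b-m)\le n/30$. By (3.8), the function $s\mapsto\mathbb E[t\mid s]$ is $1$-Lipschitz. Consequently $\operatorname{Var}t\le1/(n-3)+9/n^2$. Since $|t/s-t|\le s-1$, we obtain

$$\operatorname{Var}(t/s)\le2\operatorname{Var}t+2\,\mathbb E(s-1)^2\le\frac2{n-3}+\frac{36}{n^2}\le\frac3n .\qquad∎$$

### 3.2. The random body.

Call two points $x,x'\in\mathcal B_1$ *separated* if $x^\top x'\le1/2$. For fixed $x'$, the points not separated from it lie in a ball of radius $\sqrt3/2$. Therefore

$$\nu\{x:\ x^\top x'>1/2\}\le(3/4)^{n/2}\le e^{-n/8}. \tag{3.10}$$

A row that cuts off two points also cuts off their midpoint. For separated points, the midpoint has norm at most $\sqrt3/2$. Using $\Psi(z)\le\frac12e^{-z^2/2}$, we get for such points

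$$\Lambda(H_x\cap H_{x'})\le M\Psi\!\left(\frac{2(b-m)}{\sqrt3}\right)\le ne^{-b^2/6}\le\delta^3,\qquad\delta\doteq e^{-4\ell}. \tag{3.11}$$

These two estimates transfer Lemma 3.1 to a typical realization.

**THEOREM 3.2.** *Under* (3.4), *with probability $1-o(1)$ we have*

$$Z\ge(1-\delta)\bar Z,\qquad\mathcal X\in\mathcal C_n,\qquad\|\mathsf{cg}(\mathcal X)-\sqrt n\,h\theta\|\le\varepsilon .$$

*Proof.* Let $\psi(x)$ be one of $1$, $x$, and $xx^\top$, with the Frobenius norm in the last case. Then $\|\psi\|\le1$ on $\mathcal B_1$. Put $Z_\psi=\int_{\mathcal K}\psi\,d\nu$. By the Poisson property,

$$\mathbb P\{x,x'\in\mathcal K\}-f(x)f(x')=f(x)f(x')\big(e^{\Lambda(H_x\cap H_{x'})}-1\big).$$

This quantity lies in $[0,1]$, and for separated points it is at most $2\delta^3f(x)f(x')$. Integrating, and using (3.10), (3.5), and (3.2), we find

$$\mathbb E\|Z_\psi-\mathbb EZ_\psi\|^2\le2\delta^3\bar Z^2+e^{-n/8}\le3\delta^3\bar Z^2 .$$

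With probability at least $1-9\delta$, all three deviations are at most $\delta\bar Z$. On this event $Z\ge(1-\delta)\bar Z$, and

$$\left\|\frac{Z_\psi}Z-\frac{\mathbb EZ_\psi}{\bar Z}\right\|\le\frac{\|Z_\psi-\mathbb EZ_\psi\|}{\bar Z}+\frac{\|Z_\psi\|}Z\cdot\frac{|Z-\bar Z|}{\bar Z}\le2\delta .$$

Lemma 3.1 now gives

$$\|\mathsf{cg}(\mathcal K)-h\theta\|\le2\delta\le\frac{\varepsilon}{\sqrt n},\qquad\Sigma(\mathcal K)\preceq\Big(\frac3n+6\delta\Big)I\preceq\frac4nI .$$

A standard Gaussian vector has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. The expected number of rows with $\|a_i\|>b\sqrt n$ is thus at most $Me^{-n/2}=o(1)$. If there are no such rows, then $\mathcal B_{1/\sqrt n}\subseteq\mathcal K$. Multiplication by $\sqrt n$ completes the proof. ∎

### 3.3. Planting the uniform points.

Uniform points of $\mathcal K$ depend on all the rows through the normalization $1/Z$. To remove this dependence, we compare two experiments.

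In the *real experiment*, we draw $A$ and then draw $x^{(1)},\dots,x^{(N)}$ independently and uniformly from $\mathcal K$.

In the *planted experiment*, we first draw the points independently with density $f/\bar Z$. Independently of them, we draw a *full list* of rows, with the Poisson law described above. A row is *admissible* if it cuts off none of the points. The list $A$ consists of the admissible rows, in their original order.

**LEMMA 3.3.** *Assume* (3.4) *and $N\le e^{2\ell}$. The laws of $(A,x^{(1)},\dots,x^{(N)})$ in the two experiments have total variation distance $o(1)$.*

*Proof.* Write $H_j=H_{x^{(j)}}$. Deleting the rows in $\bigcup_jH_j$ from a Poisson list has the same effect as conditioning on their absence. Take as reference measure the product of the Poisson law and $\nu^N$. Both densities vanish unless all the points lie in $\mathcal K$. When they do, the real and planted densities are, respectively,

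$$Z^{-N}\qquad\text{and}\qquad\bar Z^{-N}\exp\Big\{\Lambda\Big(\bigcup_jH_j\Big)-\sum_j\Lambda(H_j)\Big\}.$$

By Bonferroni's inequality, the ratio $\rho$ of the second to the first satisfies

$$\rho\ge(Z/\bar Z)^N\exp\Big\{-\sum_{j<k}\Lambda(H_j\cap H_k)\Big\}.$$

In the real experiment, $Z\ge(1-\delta)\bar Z$ with probability $1-o(1)$. Given such a body, the probability that some pair of points is not separated is at most

$$N^2e^{-n/8}/Z\le2e^{4\ell+n/64-n/8}=o(1).$$

Outside these exceptional events, (3.11) gives $\rho\ge1-N\delta-N^2\delta^3=1-o(1)$. The total variation distance is the expectation of $(1-\rho)_+$ in the real experiment, so it is $o(1)$. ∎

## 4. Information delivered by the boundary oracle.

### 4.1. Symbols and exact measurements.

We shall describe a BO answer by a few indices and a few exact linear measurements. The next lemma bounds the combined effect of such data on a Gaussian vector.

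**LEMMA 4.1.** *Let $G$ be a standard Gaussian vector of any finite dimension, and consider a procedure with $p$ rounds. In each round it first receives a symbol from an alphabet of size $L$; the symbol may be any measurable function of $G$. It then measures at most $d$ linear functionals of $G$, chosen according to everything received so far. If $\mathcal T$ is the record of all symbols and measurements, then*

$$\mathbb E\big\|\mathbb E[G\mid\mathcal T]\big\|^2\le6p\ln L+2pd .$$

*Proof.* Extend the procedure arbitrarily to records that cannot occur. For each fixed word $w$ of length $p$, consider the run in which the symbols are read from $w$, while the measurements are still made on $G$. Let $Y_w$ be the list of measured values. Let $P_w$ be the orthogonal projection onto the span of the measured functionals.

This run makes only linear measurements. Orthogonalize the functionals in their order of appearance. Each new unit functional is determined by the previous values, and its value is standard normal given them. Hence

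$$\mathbb E\exp(\|P_wG\|^2/4)\le2^{pd/2}. \tag{4.1}$$

Moreover, $Y_w$ determines $P_w$ and $P_wG$. Given $Y_w$, the vector $R_w=(I-P_w)G$ is standard Gaussian on $\ker P_w$.

Let $W$ be the word received in the actual run, and put $\pi_w=\mathbb P\{W=w\mid Y_w\}$. On the event $W=w$, the record is $(w,Y_w)$. On that event,

$$\mathbb E[G\mid\mathcal T]=P_wG+z_w,\qquad z_w=\mathbb E[R_w\mid Y_w,\ W=w],$$

and the two summands are orthogonal. By Jensen's inequality,

$$e^{\|z_w\|^2}\le\mathbb E\big[e^{z_w^\top R_w}\mid Y_w,\ W=w\big]\le\frac{e^{\|z_w\|^2/2}}{\pi_w},$$

so $\|z_w\|^2\le2\ln(1/\pi_w)$. The function $u\ln(1/u)$ is concave, and the $L^p$ numbers $\mathbb E\pi_w$ sum to one. Therefore

$$\mathbb E\|z_W\|^2\le2\sum_w\mathbb E\big[\pi_w\ln(1/\pi_w)\big]\le2p\ln L .$$

For the other summand, Jensen's inequality and (4.1) give

$$\mathbb E\|P_WG\|^2\le4\ln\sum_w\mathbb E\exp(\|P_wG\|^2/4)\le4p\ln L+2pd .$$

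Adding the last two bounds proves the lemma. ∎

### 4.2. Application to the rows.

Consider the planted experiment, for an arbitrary $\mu$, and an algorithm making at most $q$ calls to the BO of $\mathcal K$. In this subsection, $a_i=\mu+g_i$, $i=1,\dots,J$, denotes the full list. Let $\mathcal F$ be the $\sigma$-algebra generated by $\mu$, $J$, the planted points, and the seed. Given $\mathcal F$, the $g_i$ are independent standard Gaussian vectors.

For $y,v\in\mathbb R^n$ and an admissible row $a$, put

$$\tau(a)\doteq\inf\{\lambda\ge0:\ a^\top(y+\lambda v)>b\}\in[0,\infty].$$

For an inadmissible row, put $\tau(a)=\infty$. The *probe* $(y,v)$ returns the symbol $0$ if all $\tau(a_i)$ are infinite. Otherwise it returns the first index $i$ that minimizes $\tau(a_i)$, together with $a_i^\top y$ and $a_i^\top v$.

Since the ball is known, the three probes $(y,0)$, $(y,v)$, and $(y,-v)$ determine the answer to $\mathsf{BO}(y,v)$. For the extended oracle, we let each probe return the whole row $a_i$. We fix the extended oracle that reports the hyperplane of this row, or a tangent hyperplane of the ball when the ball determines the answer. Its answers depend only on the query and the list $A$.

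Set $d=2$ for the ordinary oracle and $d=n$ for the extended one. Let $\mathcal T$ be the record of all the probes.

**LEMMA 4.2.** *In the planted experiment,*

$$D\doteq\mathbb E\,\Big\|\mathbb E\Big[\sum_{i=1}^Jg_i\ \Big|\ \mathcal F,\mathcal T\Big]\Big\|^2\le18qb^2+6qd .$$

*Proof.* Condition on $\mathcal F$. We first show, by induction on the probes, that the rows remain independent given the record. The next probe is determined by the past. The answer $0$ imposes the separate conditions $\tau(a_j)=\infty$ on the rows, which preserves independence.

For an answer with index $i$, first condition on the revealed functionals of $a_i$. This affects only that row, and it determines $t=\inf\{\lambda\ge0:a_i^\top(y+\lambda v)>b\}$. For finite $t$, the event that $i$ is returned is

$$\{a_i\text{ is admissible}\}\ \cap\ \bigcap_{j<i}\{\tau(a_j)>t\}\ \cap\ \bigcap_{j>i}\{\tau(a_j)\ge t\}.$$

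This is a product event, so independence is again preserved.

Put $\bar g_i=\mathbb E[g_i\mid\mathcal F,\mathcal T]$. For $i\ne j$, conditional independence gives

$$\mathbb E[\bar g_i^\top\bar g_j\mid\mathcal F]=\mathbb E[g_i^\top g_j\mid\mathcal F]=0 .$$

Consequently $D=\mathbb E\sum_i\|\bar g_i\|^2$. Apply Lemma 4.1, conditionally on $\mathcal F$, to $G=(g_1,\dots,g_J)$, with $p=3q$ and $L=J+1$. We obtain

$$D\le18q\,\mathbb E\ln(J+1)+6qd .$$

By (3.2) and the definition of $b$, we have $\mathbb E\ln(J+1)\le\ln(M+1)\le b^2$. ∎

*Remark 1* (role of independence). Applying the Cauchy–Schwarz inequality to $\sum_i\bar g_i$ would lose a factor $J$. Because the cross terms vanish, the number of rows enters only through its logarithm. This lets us take $M$ as large as section 3 requires.

## 5. Probabilistic analysis of an arbitrary algorithm.

We now make $\mu$ random. By section 3, an $\varepsilon$-center reveals the direction of $\mu$. By section 4, finding this direction requires many points or many calls.

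**THEOREM 5.1** (cost of the center of gravity). *There are universal constants $c_0,c_1>0$ and $n_0$ with the following property. Let $n$ and $\varepsilon$ satisfy* (3.1), *and let $\ell=\ln(n/\min\{\varepsilon,1\})$. Suppose that an algorithm working under Assumptions* 1 *and* 2 *returns an $\varepsilon$-center with probability at least $2/3$ for every $\mathcal X\in\mathcal C_n$. Then*

$$N+\frac{\ell^2}{n^2}\,q\ \ge\ c_1\frac n{\varepsilon^2}. \tag{5.1}$$

*If it uses the extended oracle instead, then*

$$N+\frac\ell n\,q\ \ge\ c_1\frac n{\varepsilon^2}. \tag{5.2}$$

*Proof.* We may assume that $N\le n/\varepsilon^2$, so that $N\le e^{2\ell}$. On bodies outside $\mathcal C_n$, we stop the algorithm if it exceeds $q$ calls, and take its output to be $0$ if it produces none.

Draw $\mu\sim\mathcal N(0,\sigma^2I)$ and run the algorithm on $\mathcal X=\sqrt n\,\mathcal K$. Points and oracle answers for $\mathcal X$ are obtained from those for $\mathcal K$ by scaling. If $\hat x$ is the output, put $u=-\hat x/\|\hat x\|$, with $u=0$ when $\hat x=0$. We estimate $\mathbb E[u^\top\mu]$ in the planted experiment from both sides.

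We begin with the lower estimate. With probability $1-o(1)$,

$$0.99\,\sigma\sqrt n\le m=\|\mu\|\le1.01\,\sigma\sqrt n, \tag{5.3}$$

and then (3.4) holds by (3.2). In the real experiment, with probability at least $2/3-o(1)$, we have (5.3), the conclusions of Theorem 3.2, and a correct output. Since $\Sigma(\mathcal X)\preceq4I$, a correct output is within Euclidean distance $2\varepsilon$ of $\mathsf{cg}(\mathcal X)$. Thus

$$\|\hat x-\sqrt n\,h\theta\|\le3\varepsilon,\qquad\sqrt n\,h\ge\frac{0.99\,\sigma n}{8b}\ge12\varepsilon .$$

The angle between $\hat x$ and $\theta$ is therefore at most $\arcsin(1/4)$. It follows that $u^\top\mu\ge0.96\,m$, and so

$$u^\top\mu+m\ge1.94\,\sigma\sqrt n. \tag{5.4}$$

Apply Lemma 3.3 for each $\mu$ satisfying (5.3). It shows that (5.4) has probability at least $0.65$ in the planted experiment. All expectations below refer to that experiment. Since $u^\top\mu+m\ge0$ always and $\mathbb Em\le\sigma\sqrt n$,

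$$\mathbb E[u^\top\mu]\ge(0.65\cdot1.94-1)\,\sigma\sqrt n\ge\frac{\sigma\sqrt n}4. \tag{5.5}$$

We turn to the upper estimate, and now display the dependence of $f$ and $\bar Z$ on $\mu$. The vector $u$ is a function of the planted points, the full list, and the seed. The gradient in $\mu$ of the log-likelihood of these data is

$$S=\sum_{j=1}^N\xi_j+\sum_{i=1}^Jg_i,\qquad\xi_j=\nabla_\mu\ln\frac{f_\mu(x^{(j)})}{\bar Z_\mu}.$$

By (3.3),

$$\nabla_\mu\ln f_\mu(x)=-M\phi\!\left(\frac{b-\mu^\top x}{\|x\|}\right)\frac x{\|x\|}. \tag{5.6}$$

The norm of (5.6) never exceeds $M$. Hence the bounded function $\mu\mapsto\mathbb E[u\mid\mu]$ can be differentiated under the integral sign, and its Jacobian $\mathbb E[uS^\top\mid\mu]$ is bounded. Gaussian integration by parts in $\mu$ gives

$$\mathbb E[u^\top\mu]=\sigma^2\,\mathbb E[u^\top S]. \tag{5.7}$$

Given $\mu$, the $\xi_j$ are independent, and each is the vector (5.6) minus its mean. If $m\le2\sigma\sqrt n$, then (5.6) has norm at most $n/(3b)$ by (3.5). The opposite case has probability at most $e^{-n/2}$. Therefore

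$$\mathbb E\Big\|\sum_j\xi_j\Big\|^2\le N\Big(\frac{n^2}{9b^2}+M^2e^{-n/2}\Big)\le\frac{Nn^2}{b^2}.$$

The vector $u$ is determined by $\mathcal F$ and $\mathcal T$, and $\|u\|\le1$. So $\mathbb E[u^\top\sum_ig_i]\le\sqrt D$, with $D$ as in Lemma 4.2. Now (5.5) and (5.7) yield

$$\frac{\sqrt n}{4\sigma}\le\frac{n\sqrt N}b+\sqrt D .$$

Squaring and substituting $\sigma=100b\varepsilon/n$, we arrive at

$$N+\frac{b^2}{n^2}D\ge\frac n{32\cdot10^4\,\varepsilon^2}.$$

By Lemma 4.2 and (3.2), we have $D\le19qb^2$ for the ordinary oracle and $D\le7qn$ for the extended one. Since $b^2=80\ell$, both claims follow. ∎

*Remark 2* (sharpness). For $e^{-c_0n}\le\varepsilon\le1$, Lemma 2.3 shows that (5.1) is sharp up to a constant factor when $q=0$. When $N=0$, it is sharp up to a power of $\ln(n/\varepsilon)$. Combining the two sources gives no further saving beyond such factors, because one of the two terms in (5.1) must be at least half of the right-hand side.

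## 6. Application to cutting plane schemes.

On $\mathcal C_n$, with $\|c\|=1$, problem (1.1) can be solved to accuracy $\alpha$ with $n^2\ln^{O(1)}(n/\alpha)$ membership calls [12]. With separating hyperplanes, $O(n\ln(n/\alpha))$ calls suffice [18]. For a $1$-center and $N=0$, Theorem 5.1 gives the respective lower bounds $\Omega(n^3/\ln^2n)$ and $\Omega(n^2/\ln n)$. Under either oracle, one approximate center thus costs nearly $n$ times as much as the whole optimization problem at inverse-polynomial accuracy.

A cutting plane method needs the center mainly for Grünbaum's property, so one might look for a cheaper point with a similar guarantee. Say that $\hat x$ is *$\beta$-deep* if every closed half-space containing it contains at least the fraction $\beta$ of the volume of $\mathcal X$. The center of gravity is $(1/e)$-deep [9].

**COROLLARY 6.1** (deep points). *Let $n\ge n_0$ and $0<\beta\le1/e$, with $\ln(e/\beta)\le c_0\sqrt n/\ln n$. Suppose that an algorithm working under Assumptions* 1 *and* 2 *finds a $\beta$-deep point with probability at least $2/3$ for every $\mathcal X\in\mathcal C_n$. Then*

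$$N+\frac{\ln^2n}{n^2}\,q\ge\frac{c_1n}{\ln^2(e/\beta)}.$$

*Proof.* Let $\hat x$ be $\beta$-deep, and put $r=\|\hat x-\mathsf{cg}(\mathcal X)\|_{\mathcal X}$. There is an affine function $\zeta$ with $\zeta(\hat x)=r$ that has mean zero and variance one under the uniform distribution on $\mathcal X$. Its distribution is log-concave. For $r>1$, such a variable satisfies $\mathbb P\{\zeta\ge r\}\le e^{1-r}$; see [14, Lemma 5.7]. Hence $r\le\ln(e/\beta)$, and Theorem 5.1 applies with $\varepsilon=\ln(e/\beta)$. ∎

In particular, without uniform points, even an inverse-polynomial depth requires $\Omega(n^3/\ln^4n)$ calls.

Implementations based on random walks also bring the body into near-isotropic position; see [10] and [7, section 7.1]. This operation includes centering.

**COROLLARY 6.2** (isotropization). *Let $n$ be sufficiently large. Suppose that, for every $\mathcal X\in\mathcal C_n$, an algorithm working under Assumptions* 1 *and* 2 *returns with probability at least $2/3$ an invertible affine map $F$ such that $\|\mathsf{cg}(F\mathcal X)\|\le1$ and $\Sigma(F\mathcal X)\succeq I/2$. Then $N+q\ln^2n/n^2\ge c_1n/2$.*

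*Proof.* By affine invariance, $F^{-1}(0)$ is a $\sqrt2$-center of $\mathcal X$. ∎

*Remark 3* (what RCP saves). The lower bound concerns a point that is central in all directions at once. A cut by the objective of (1.1) depends only on the number $c^\top\mathsf{cg}(\mathcal X)$. This number can be estimated within $\varepsilon$ standard deviations from $O(1/\varepsilon^2)$ uniform points, and our bound does not apply to it. Likewise, by [7, Lemma 5.2], a constant number of points gives, with any fixed confidence, a cut at least as deep as the central one. Corollary 6.1 shows that a point certified for all directions requires $\Omega(n)$ uniform points, unless nearly $n^3$ boundary calls are spent. The advantage of RCP over a scheme that locates the center therefore cannot be removed by a better estimator.

*Remark 4* (scope). With probability $1-o(1)$, the hard body is a ball cut by $(n/\min\{\varepsilon,1\})^{O(1)}$ half-spaces. It is thus the feasible set of a linear matrix inequality of polynomial size. Theorem 5.1 covers algorithms that access this inequality through the oracles of section 2, and not those that read its matrices. The uniform points are drawn from $\mathcal X$ itself; a generator for subsets chosen by the algorithm is a stronger resource, which is not treated here. Finally, the matching upper bound is proved only for $\mathcal C_n$, and we have not determined the exact logarithmic factor.
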